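# Distortion-free Watermarks that Survive Arbitrary Prompting and Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a watermark for language models that leaves the distribution of text exactly unchanged over any number of adaptive queries, and whose robustness guarantee does not restrict how the user prompts the model or rewrites its answers. The guarantee holds for every smooth parametric model whose weights the user knows up to Gaussian uncertainty. Say that a task has hardness $h$ if, without access to the model, no output solves it with probability above $e^{-h}$. We prove that a user who solves such a task with $O(h)$ next-token queries is detected with $p$-value $e^{-\Omega(h)}$, except with an arbitrarily small constant probability. Evading detection takes $\Omega(h\log h)$ queries. This is optimal up to a logarithmic factor: for a certain model and task, $O(h\log^2h)$ queries defeat every distortion-free watermark. The key is a Gaussian vector in weight space, which a stateful sampler spends along the gradients of the tokens it considers. The sampler is efficient and does not depend on the task. The detector depends on the task, and is efficient when the task is linear in the weights.

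## 1 Introduction

A user who wants to hide the origin of model-generated text can do much more than edit it. They can request an answer in another language or in a cipher, and decode it afterwards. They can combine several answers, paraphrase them, or train a second model on them. The published text may then have no tokens in common with anything the provider generated, and a guarantee stated in terms of edit distance says nothing about it.

Kuditipudi, Thickstun, Hashimoto and Liang [15] gave watermarks that preserve the text distribution and tolerate edits. They also stated a broader aim: evading a watermark should take about as much effort as doing without the model. We make one version of this aim precise by asking for a watermark with three properties:

1. **distortion-free**: no sequence of queries distinguishes the provider from the original model;
2. **prompt-agnostic**: the detector sees neither the user's queries nor the provider's answers;
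3. **robust to arbitrary attacks**: any output that the user could not have produced without the model is detectable.

To give the third property a meaning, we model what the user does not know. The user knows the architecture, and knows the weights up to a Gaussian perturbation $\theta$. A *task* specifies which outputs count as good for each $\theta$. It has *hardness* $h$ if every fixed output is good with probability at most $e^{-h}$. Our main result (Theorem 3) says that for all constants $K$ and $\eta$, one distortion-free sampler achieves
$$\mathbb P\big(\text{the output is good and its }p\text{-value exceeds }e^{-ch}\big)\le\eta$$
for every task of large enough hardness $h$ and every user who makes at most $Kh$ queries. The constant $c>0$ depends only on $K$, $\eta$ and the smoothness of the model. The user may be adaptive and computationally unbounded.

The method has two components. The $\mathtt{generate}$ method samples exactly from the model with weights $\theta$, but arranges that nearly everything the user learns passes through a noisy copy $\tilde\theta$ of the weights. The noise is a multiple of the key. The $\mathtt{detect}$ method tests whether the output fits this particular noisy copy better than it fits a fresh one. A user who only sees $\tilde\theta$ cannot separate the weights from the noise, so whatever they extract about the weights brings some of the key with it.

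The closest earlier watermarks are those of Christ, Gunn, Malkin and Raykova [5] and Block, Sekhari and Rakhlin [2]. Both add a Gaussian key to the weights and serve the perturbed model, which changes the distribution of text. Our main technical contribution is to get nearly the same effect with no change in distribution, for nonlinear models and adaptive queries.

Section 2 describes the watermark, states its guarantees, and shows that a query budget is unavoidable (Theorem 4). Section 3 discusses limitations. The longer proofs are in the appendices.

### 1.1 Related work

Most generative watermarks attach randomness to token positions or to windows of preceding tokens [14, 15]. Their robustness guarantees, like those based on pseudorandom codes [4, 9], concern texts close to a generated text. Kirchenbauer et al. [14] describe prompts that defeat window-based schemes, such as asking for an emoji after every word and then deleting the emojis. Sander et al. [20] report that paraphrasing removes almost all of the signal from current token-level schemes.

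There are two well-known general attacks. Christ, Gunn and Zamir [6] remove any stateless undetectable watermark with one query per token. Our sampler keeps state, so their theorem does not apply. Zhang et al. [23] remove watermarks using a quality oracle and a perturbation oracle. In our setting, quality depends on $\theta$, so a user can evaluate it only through queries, which we count.

Christ et al. [5] prove that a Gaussian perturbation of the output biases cannot be removed without a loss in quality, assuming the attacker has Gaussian uncertainty about the original biases. We take this kind of assumption from them. Gaussian watermarks go back to Cox et al. [7], and our detector for linear tasks is essentially the gradient test of [2]. The principle that an accurate output must correlate with the noise in its input comes from fingerprinting codes and tracing attacks [21, 8, 3]. Those tests read the user's samples, whereas ours reads a key fixed before the user chooses any prompts. The transfer of watermarks to distilled models has been studied empirically [11, 19, 22].

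Our proofs use several known devices: splitting a Gaussian into independent parts [17], the determinant and mixture arguments of linear bandit theory [1], and randomized multilevel estimation [18].

## 2 Methodology and theoretical analysis

Let $\mathcal V$ be a finite vocabulary. For weights $\theta\in\mathbb R^d$ and a context $x$, let $p_\theta(\cdot\mid x)$ be the distribution of the next token. Contexts may be strings or elements of any other measurable space. After an affine change of variables, the user's uncertainty is $\theta\sim\mathcal N(0,I)$. The protocol is as follows.

0. The provider shares a random key $\xi$ with the detector.
1. The user sends a context $x_t$, which may depend on all earlier answers.
2. The provider returns one token. Steps 1 and 2 repeat at most $T$ times, so a response of $m$ tokens counts as $m$ queries.
3. The user publishes a finite string $Z$, computed from the answers and from private coins.
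4. The detector, which may know $\theta$, computes a $p$-value $\hat p$ for the null hypothesis that $Z$ is independent of $\xi$ given $\theta$.

The null hypothesis includes unwatermarked samples from $p_\theta$ itself. Throughout, $C$ denotes an absolute constant that may change between occurrences, $\Phi$ is the standard normal distribution function, and $\mathrm{MI}$ is mutual information in nats.

### 2.1 Protocol details

**Definition 1.** A provider is *distortion-free* if, for every user, each answer has law $p_\theta(\cdot\mid x_t)$ given $\theta$, the user's coins and the earlier answers. A detector is *valid* if $\mathbb P_\xi(\hat p\le\delta)\le\delta$ for every fixed $\theta$, every fixed output and every $\delta\in(0,1)$.

We make one regularity assumption on the model.

**Definition 2.** The model is *$\beta$-smooth* if, for all $x$ and $y$, the function $f(\theta)=\log p_\theta(y\mid x)$ is twice continuously differentiable and satisfies $|\nabla f|^2\le\beta$ and $\|\nabla^2f\|_*\le\beta$ everywhere. Here $\|\cdot\|_*$ is the trace norm.

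For example, a log-linear model $p_\theta(y\mid x)\propto p_0(y\mid x)e^{\langle\theta,\chi(x,y)\rangle}$ is $\beta$-smooth when $|\chi|^2\le\beta/4$. This covers uncertainty in the output layer of any network with a bounded final hidden state. Our results do not require log-linearity, and none of our bounds depends on $d$ or $|\mathcal V|$. Many different prompts may expose the same weights, and the user may know exactly how.

### 2.2 Terminology: hardness and saturation

**Definition 3.** A *task* assigns to each string $z$ a measurable set $Q_z\subseteq\mathbb R^d$. The user *solves* it if $\theta\in Q_Z$. The task has *hardness* $h>0$ if $\mathbb P(\theta\in Q_z)\le e^{-h}$ for every $z$. It is *linear* with hardness $h$ if there are unit vectors $\phi_z$ with $Q_z\subseteq\{\theta:\langle\theta,\phi_z\rangle\ge\sqrt{2h}\}$.

Here are three sources of tasks.

- *Likelihood.* Fix a reference prompt, possibly empty, and let $\bar p(z)=\mathbb E\,p_\theta(z)$ be the user's prediction before any queries. By Markov's inequality, the task $p_\theta(z)\ge e^h\bar p(z)$ has hardness $h$. The user need not send the reference prompt.
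- *Information.* Fix any procedure that produces $Z$, such as paraphrasing or training a student model. The task $\mathbb P(Z=z\mid\theta)\ge e^h\,\mathbb P(Z=z)>0$ has hardness $h$. The procedure solves it whenever its output carries $h$ nats about $\theta$.
- *Unions.* A union of $M$ tasks of hardness $h$ has hardness $h-\log M$. This accommodates unknown reference prompts, encodings or edits.

The Fisher information of the user's queries is
$$F=\sum_t\ \sum_{y}p_\theta(y\mid x_t)\,\nabla\log p_\theta(y\mid x_t)\,\nabla\log p_\theta(y\mid x_t)^\top,\qquad\operatorname{tr}F\le\beta T.$$
Its law is the same for every distortion-free provider. The Gaussian log-Sobolev inequality [10] gives $\mathrm{MI}(\theta;Z)\le\beta T/2$, so solving a task of large hardness $h$ with constant probability requires $\beta T=\Omega(h)$. We therefore call $\beta T/h$ the user's *overhead*.

**Definition 4.** The *saturation* at depth $D>0$ of a symmetric matrix $S$ with eigenvalues $\lambda_i$ is
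$$N_D(S)=\sum_i\log\big(1+\lambda_i^2/D^2\big).$$

Roughly, $N_D(F)$ counts the directions in which the user has measured the weights with precision above $D$.

### 2.3 Watermarking via a Gaussian key in weight space

The key is $\xi\sim\mathcal N(0,I_d)$, independent of $\theta$. Given a depth parameter $D\ge1$, define the noisy weights
$$\tilde\theta=\theta+\xi/\sqrt D.$$
The provider uses rejection sampling, and accepts or rejects each proposal using one Gaussian variable $g$. It draws $g$ in correlation with the unspent part $r$ of the key, and then removes that correlation from $r$.

> **Algorithm 1: Watermarked generation ($\mathtt{generate}$)**
>
> *Initialization.* Consider independent $U,U'\sim\mathcal N(0,\frac4DI)$ and $r\sim\mathcal N(0,\frac12I)$. Draw them from their conditional law given $\frac{\sqrt D}4(U+U')+r=\xi$. Set $V\leftarrow\frac12I$ and $M\leftarrow I$. The state persists across queries.
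>
> *On query $x$.* For $y\in\mathcal V$, let $w_y=\sqrt{\pi/2}\;\nabla\log p_{\theta+U'}(y\mid x)$ and $t_y=-\langle w_y,U\rangle$. Repeat:
>
> 1. Propose $y$ with probability proportional to $p_\theta(y\mid x)/\Phi(t_y)$.
> 2. Set $M\leftarrow M+\frac4Dw_yw_y^\top$, and then $a\leftarrow M^{-1}w_y/\sqrt D$.
> 3. Draw $g\sim\mathcal N(a^\top V^{-1}r,\ 1-a^\top V^{-1}a)$.
> 4. Set $r\leftarrow r-ag$ and $V\leftarrow V-aa^\top$.
> 5. If $t_y+g>0$, return $y$.

Apart from evaluating the model and its gradients, each proposal takes $O(d^2)$ arithmetic operations. In the range of $D$ that we use, the expected number of proposals per token is $O(1)$ (Lemma 5).

**Theorem 1.** *Algorithm 1 is well defined and distortion-free. Moreover, given $\theta$, the queries and answers are independent of $(U,U')$.*

*Proof.* Index the proposals, across all queries, by $s$. Since $(I-B)^{-1}\succeq I+B$ for $0\preceq B\prec I$,
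$$M_{s-1}^{-1}-M_s^{-1}\succeq M_s^{-1}(M_s-M_{s-1})M_s^{-1}=4a_sa_s^\top.$$
Summing over $s$ shows that at all times
$$\sum_sa_sa_s^\top\preceq\tfrac14I,\qquad V\succeq\tfrac14I.\tag{1}$$
In particular $V-aa^\top\succ0$ in step 3, so the variance there is positive.

Let the *history* consist of $\theta,U,U'$, the user's coins, and all proposals and variables $g$ so far. We claim that $r\sim\mathcal N(0,V)$ given the history. This holds initially, because $\frac{\sqrt D}4(U+U')+r$ has the law of $\xi$. Steps 1 and 2 do not read $r$. In step 3, the pair $(r,g)$ is conditionally centered Gaussian, with $\operatorname{Var}g=1$ and $\operatorname{Cov}(r,g)=a$. Hence $r-ag$ is independent of $g$ and has covariance $V-aa^\top$, which proves the claim.

Each $g$ is thus standard normal given the preceding history, so a proposal $y$ is accepted with probability $\Phi(t_y)$. Given the history at the start of the query, the returned token therefore has law $p_\theta(\cdot\mid x)$. This gives both conclusions. ∎

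We now define the detector for a task of hardness $h$. For nonnegative functions $\psi$ on $\mathbb R^d$, let
$$\mathsf K\psi(\theta)=\mathbb E[\psi(\tilde\theta)\mid\theta],\qquad \mathsf S_z\psi(\tilde\theta)=\mathbb E\big[\mathbf 1\{\theta\in Q_z\}\,\mathsf K\psi(\theta)\mid\tilde\theta\big].$$

> **Algorithm 2: Detection ($\mathtt{detect}$)**
>
> *General task.* Let $\lambda=2e^{-h/(3D)}$ and $\psi_z=\sum_{k\ge0}\lambda^{-k}\mathsf S_z^k1$. Return $\hat p=\min\{1,\mathsf K\psi_z(\theta)/\psi_z(\tilde\theta)\}$, or $\hat p=1$ if the numerator is infinite.
>
> *Linear task.* Alternatively, return $\hat p=1-\Phi(\langle\xi,\phi_z\rangle)$.

The first detector is valid by Markov's inequality, and the second because $\langle\xi,\phi_z\rangle$ is standard normal. Validity holds for each fixed $\theta$, so it does not rely on our model of the user's uncertainty.

#### 2.3.1 Robustness to arbitrary attacks

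The analysis has two steps. The first shows that detection succeeds against a user who is handed the noisy weights and learns nothing else. We prove it in Appendix A.

**Lemma 1.** *If $Z$ is conditionally independent of $\theta$ given $\tilde\theta$, then either version of $\mathtt{detect}$ satisfies*
$$\mathbb P\big(\theta\in Q_Z,\ \hat p>e^{-h/(6D)}\big)\le2e^{-h/(6D)}.$$

The second shows that a user of $\mathtt{generate}$ learns little more. We prove it in Appendix B. Write $\bar\beta=\max\{1,\beta\}$.

**Lemma 2.** *There is an absolute constant $D_0\ge1$ such that, for every $\beta$-smooth model, every $D\ge D_0\bar\beta$ and every user who makes at most $T$ queries to Algorithm 1,*
$$\mathrm{MI}(\theta;Z\mid\tilde\theta)\le C\big(\mathbb E\,N_D(F)+\beta^2T/D^2\big).$$

The exponent in Lemma 1 is of order $1/D$. Outside the saturated directions, the leakage in Lemma 2 is of order $1/D^2$. This difference gives the main bound.

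**Theorem 2.** *Under the assumptions of Lemma 2, for every task of hardness $h$,*
$$\mathbb P\big(\theta\in Q_Z,\ \hat p>e^{-h/(6D)}\big)\le\frac Ch\Big(D\,\mathbb E\,N_D(F)+\frac{\beta^2T}D+D\Big).$$

*Proof.* We use the entropy inequality
$$\mathbb E_PY\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^Y.\tag{2}$$
Let $P$ be the law of $(\theta,\tilde\theta,Z)$. Let $P'$ keep $(\theta,\tilde\theta)$ and redraw $Z$ from its law given $\tilde\theta$, so that $\mathrm{KL}(P\|P')=\mathrm{MI}(\theta;Z\mid\tilde\theta)$. Let $B$ be the event in the theorem and $s=h/(6D)$. By (2) with $Y=s\mathbf 1_B$ and by Lemma 1,
$$sP(B)\le\mathrm{MI}(\theta;Z\mid\tilde\theta)+\log\big(1+e^sP'(B)\big)\le\mathrm{MI}(\theta;Z\mid\tilde\theta)+\log3.$$
Now apply Lemma 2. ∎

For instance, suppose the overhead is at most $K$ and $F\preceq\ell I$. Then $N_D(F)\le\ell\beta T/D^2$, and the failure probability is $O(K(\ell+\beta)/D+D/h)$.

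**Example 1.** Let $\mathcal V=\{\pm1\}$. Suppose a prompt names a question $i\in[d]$ and a sign $s$, and the model answers $y$ with probability $1/(1+e^{-ys\theta_i})$. The user asks each question once, with a fresh random sign $s_i$, and publishes $Z_i=s_iy_i$. This is a one-time pad: $Z$ is independent of the string of tokens the provider generated.

However, $\mathbb E[Z_i\theta_i]=\mathbb E[\theta_i\tanh(\theta_i/2)]\ge3/8$. So with probability tending to one, the user solves the linear task $\langle z,\theta\rangle\ge d/3$, which has hardness $d/18$. Here $F\preceq I/4$. By Theorem 2, the statistic $\langle\xi,Z\rangle/\sqrt d$ gives a $p$-value of at most $e^{-d/(108D)}$ with probability $1-O(1/D)-o(1)$.

#### 2.3.2 Handling users who saturate the key

A user who knows $D$ can make the bound in Theorem 2 vacuous by measuring about $h/D$ directions with precision $D$. This costs only constant overhead. To prevent it, we choose $D$ at random and include it in the key. The provider is distortion-free, so its answers reveal nothing about the choice.

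**Theorem 3.** *There are absolute constants $C_1,C_2$ such that the following holds for all $K\ge1$ and $\eta\in(0,1)$. Let $J=\lceil C_1K/\eta\rceil$ and $c=4^{-J}/(6\bar\beta)$. Run Algorithm 1 with $D=2^j\bar\beta$, where $j$ is uniform on $\{J+1,\dots,2J\}$. Then for every $\beta$-smooth model, every task of hardness $h\ge C_2/(c\eta)$, and every user with $\beta T\le Kh$,*
$$\mathbb P\big(\theta\in Q_Z,\ \hat p>e^{-ch}\big)\le\eta.$$

*Proof.* Write $D_j=2^j\bar\beta$. Saturation decreases with depth, and $\int_0^\infty\log(1+\lambda^2/s^2)\,ds=\pi\lambda$ for $\lambda\ge0$. Therefore
$$\sum_jD_jN_{D_j}(F)\le2\int_0^\infty N_s(F)\,ds=2\pi\operatorname{tr}F\le2\pi Kh.$$
By Theorem 1, the law of $F$ does not depend on $j$. Also $D_0\bar\beta\le D_j\le1/(6c)$ when $C_1$ is large. Averaging Theorem 2 over $j$ bounds the probability by $C\big(K/J+K2^{-J}+1/(ch)\big)$. This is at most $\eta$ for large $C_1$ and $C_2$. ∎

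For fixed $\beta$ and $\eta$, we may take $K$ to be a small multiple of $\log h$ and still have $ch\ge\sqrt h$. Thus solving the task while evading detection takes $\Omega(h\log h)$ queries.

#### 2.3.3 An efficient detector for log-linear models

In a log-linear model, the log-likelihood $\log p_\theta(z)$ of a whole text is concave in $\theta$. Let $G_z$ be its gradient at $\theta=0$. For $G_z\neq0$, the task
$$\log p_\theta(z)-\log p_0(z)\ge\sqrt{2h}\,|G_z|$$
is then linear, with $\phi_z=G_z/|G_z|$. Under the conditions of Theorem 2 or 3, one gradient evaluation therefore detects any text that the provider's model prefers to the public model by this margin. This detector does not need to know $\theta$.

### 2.4 A limit for all distortion-free watermarks

No watermark can extend Theorem 3 to overhead much larger than $\log^2h$. We prove the following result in Appendix C.

**Theorem 4.** *For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, for all large $d$, there exist a $1$-smooth model, a linear task of hardness $h=c_\eta d$, and a user who makes at most $C_\eta h\log^2h$ queries, with the following property. For every distortion-free provider, every valid detector and every $\delta\in(0,1)$,*
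$$\mathbb P(\theta\in Q_Z,\ \hat p>\delta)\ge1-\delta-\eta.$$
*The provider may have unlimited state and key length, and both provider and detector may know $\theta$ and the user's algorithm.*

## 3 Discussion

An exactly distortion-free watermark can follow information about the model through any prompting and post-processing. The largest overhead that a watermark can withstand, uniformly over smooth models and tasks, lies between orders $\log h$ and $\log^2h$. We have not closed this gap.

### 3.1 Trade-offs among watermarks

The watermarks of [15] need only next-token probabilities and have model-agnostic detectors. Ours needs gradients and persistent state, and its detector must be told the task. We do not know how to compute the general detector efficiently. The budget $T$ counts every query served under a key, so a provider would use separate keys for separate accounts. We have not analyzed collusion between accounts.

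### 3.2 Scope of the guarantee

Hardness is measured against the user's Gaussian uncertainty. The guarantee says nothing about text that the user could have written from the public model, and we make no claim about how well this uncertainty describes real attackers. The constant $c$ in Theorem 3 is exponentially small in $K/\eta$, so that theorem is an asymptotic statement. Theorem 2 gives much better bounds when queries are spread over many directions. We have run no experiments.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] A. Block, A. Sekhari, A. Rakhlin. GaussMark: A practical approach for structural watermarking of language models. ICML, 2025.

[3] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

[4] M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO, 2024.

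[5] M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. Preprint, 2024.

[6] M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT, 2024.

[7] I. Cox, J. Kilian, T. Leighton, T. Shamoon. Secure spread spectrum watermarking for multimedia. IEEE Trans. Image Processing, 1997.

[8] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[9] N. Golowich, A. Moitra. Edit distance robust watermarks via indexing pseudorandom codes. NeurIPS, 2024.

[10] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

[11] C. Gu, X. L. Li, P. Liang, T. Hashimoto. On the learnability of watermarks for language models. ICLR, 2024.

[12] R. Horn, C. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

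[14] J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, T. Goldstein. A watermark for large language models. ICML, 2023.

[15] R. Kuditipudi, J. Thickstun, T. Hashimoto, P. Liang. Robust distortion-free watermarks for language models. arXiv:2307.15593, 2023.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[17] D. G. Rasines, G. A. Young. Splitting strategies for post-selection inference. Biometrika, 2023.

[18] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[19] T. Sander, P. Fernandez, A. Durmus, M. Douze, T. Furon. Watermarking makes language models radioactive. NeurIPS, 2024.

[20] T. Sander, P. Fernandez, et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026.

[21] G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.

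[22] Y. E. Xu, J. Kirchenbauer, et al. Antidistillation fingerprinting. arXiv:2602.03812, 2026.

[23] H. Zhang, B. Edelman, D. Francati, D. Venturi, G. Ateniese, B. Barak. Watermarks in the sand: Impossibility of strong watermarking for generative models. ICML, 2024.

## A Proof of Lemma 1

Put $\delta=e^{-h/(6D)}$.

*General tasks.* Corresponding coordinates of $\theta$ and $\tilde\theta$ have correlation $\rho$, where $\rho^2=D/(D+1)$. Nelson's hypercontractive inequality [13, Chapter 5] states that $\|\mathsf K\psi\|_q\le\|\psi\|_2$ for $q=1+\rho^{-2}=2+1/D$. By Hölder's inequality,
$$\langle\psi,\mathsf S_z\psi\rangle=\|\mathbf 1_{Q_z}\mathsf K\psi\|_2^2\le e^{-h(1-2/q)}\|\psi\|_2^2=e^{-h/(2D+1)}\|\psi\|_2^2.$$
The operator $\mathsf S_z=\mathsf K^*\mathbf 1_{Q_z}\mathsf K$ is positive semidefinite, so its norm is at most $\lambda/2$. The series for $\psi_z$ therefore converges in $L^2$. Its terms are nonnegative, so $\psi_z\ge1$, and
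$$\mathsf S_z\psi_z=\lambda(\psi_z-1)\le\lambda\psi_z.$$
There are countably many strings, so almost surely $\psi_z(\tilde\theta)$ is finite for all $z$ at once. Conditional independence and Markov's inequality give
$$\mathbb P(\theta\in Q_z,\ \hat p>\delta\mid\tilde\theta,Z=z)\le\frac{\mathsf S_z\psi_z(\tilde\theta)}{\delta\,\psi_z(\tilde\theta)}\le\frac\lambda\delta=2\delta.$$

*Linear tasks.* The Gaussian vector $Y=\theta/\sqrt D-\xi$ is uncorrelated with $\tilde\theta$. It is therefore independent of $(\tilde\theta,Z)$, and its covariance is at most $2I$. If $\hat p>\delta$, then $\langle\xi,\phi_Z\rangle<\sqrt{h/(3D)}$. If also $\theta\in Q_Z$, then $\langle Y,\phi_Z\rangle\ge(\sqrt2-1/\sqrt3)\sqrt{h/D}$. This has probability at most $e^{-0.7h/(4D)}\le\delta$. ∎

## B Analysis of the sampler

We compare Algorithm 1 with a variant in which the posterior of $\theta$ is exactly Gaussian. We begin with three supporting lemmas. The first transfers an information bound from such a variant.

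**Lemma 3.** *Let $P$ and $P'$ be laws of $(\theta,\tilde\theta,\tau)$ under which $(\theta,\tilde\theta)$ is distributed as in Section 2.3. Suppose that under $P'$, the law of $\theta$ given $(\tilde\theta,\tau)$ is Gaussian with precision matrix $(1+D)(I+\Lambda)$, where $\Lambda=\Lambda(\tau)\succeq0$. Put $L=\log\det(I+\Lambda)$ and $\kappa=\mathrm{KL}(P\|P')$. Then*
$$\mathrm{MI}_P(\theta;\tau\mid\tilde\theta)\le6\kappa+\tfrac52\,\mathbb E_PL.$$

*Proof.* Given $\tilde\theta$, the vector $\vartheta=\sqrt{1+D}\,(\theta-\mathbb E[\theta\mid\tilde\theta])$ is standard Gaussian. Under $P'$, its law given $(\tilde\theta,\tau)$ is $\mathcal N(m,B)$ for some $m$, where $B=(I+\Lambda)^{-1}\preceq I$. The log ratio of these two densities is
$$i=\tfrac12L+\tfrac12|\vartheta|^2-\tfrac12(\vartheta-m)^\top B^{-1}(\vartheta-m)\le\tfrac12L+|m|^2+Y,$$
where $Y=\langle m,\vartheta-m\rangle-\frac12|m|^2$. Using $P'(d\tau\mid\tilde\theta)$ as the reference kernel in the variational formula for mutual information gives
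$$\mathrm{MI}_P(\theta;\tau\mid\tilde\theta)\le\kappa+\mathbb E_Pi.$$
Since $B\preceq I$, we have $\mathbb E_{P'}e^Y\le1$. Hence $\mathbb E_PY\le\kappa$ by (2).

It remains to bound $\mathbb E_P|m|^2$. For each fixed $v$, conditioning on $(\tilde\theta,\tau)$ gives
$$1=\mathbb E_{P'}e^{\langle v,\vartheta\rangle-|v|^2/2}=\mathbb E_{P'}e^{\langle v,m\rangle-v^\top(I-B)v/2}.$$
Average over $v\sim\mathcal N(0,I)$, and use $2I-B\preceq2I$ and $2I-B\preceq B^{-1}$:
$$1=\mathbb E_{P'}\Big[\det(2I-B)^{-1/2}e^{m^\top(2I-B)^{-1}m/2}\Big]\ge\mathbb E_{P'}e^{|m|^2/4-L/2}.$$
By (2), $\mathbb E_P|m|^2\le4\kappa+2\mathbb E_PL$. Adding the bounds proves the lemma. ∎

The second lemma is deterministic.

**Lemma 4.** *Let $w_1,\dots,w_n\in\mathbb R^d$, $\Sigma=\sum_sw_sw_s^\top$ and $M_s=I+\frac4D\sum_{k\le s}w_kw_k^\top$. Let $W$ and $A$ be the matrices with rows $w_s$ and $M_s^{-1}w_s/\sqrt D$, and let $E=W/\sqrt D-A$. Then*
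$$\log\det(I+2E^\top E)\le CN_D(\Sigma).$$

*Proof.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $D/8$, and let $\Pi^\perp=I-\Pi$. Put $u_s=\Pi w_s$ and $v_s=\Pi^\perp w_s$. Row $s$ of $\sqrt D\,E\Pi^\perp$ is
$$\Pi^\perp(I-M_s^{-1})v_s-\Pi^\perp M_s^{-1}u_s.$$

For the first term, $(I-M_s^{-1})^2\preceq I-M_s^{-1}\preceq4\Sigma/D$. Thus, with $\lambda_i$ the eigenvalues of $\Sigma$,
$$\sum_s|(I-M_s^{-1})v_s|^2\le\frac4D\sum_{\lambda_i\le D/8}\lambda_i^2.$$

For the second, let $H_s=I+\frac4D\sum_{k\le s}u_ku_k^\top$. We have $w_kw_k^\top\succeq\frac12u_ku_k^\top-v_kv_k^\top$ and $\sum_kv_kv_k^\top\preceq\frac D8I$, so $M_s\succeq\frac12H_s$. Hence
$$|M_s^{-1}u_s|^2\le u_s^\top M_s^{-1}u_s\le2u_s^\top H_s^{-1}u_s=\frac D2\Big(1-\frac{\det H_{s-1}}{\det H_s}\Big)\le\frac D2\log\frac{\det H_s}{\det H_{s-1}}.$$
Summing over $s$ and combining the two terms,
$$\|E\Pi^\perp\|_F^2\le8\sum_{\lambda_i\le D/8}\frac{\lambda_i^2}{D^2}+\sum_{\lambda_i>D/8}\log\Big(1+\frac{4\lambda_i}D\Big).$$

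By (1), $A^\top A\preceq I/4$, so $\Pi E^\top E\Pi\preceq2\Pi\Sigma\Pi/D+\Pi/2$. Now write $EE^\top=E\Pi E^\top+E\Pi^\perp E^\top$ and use concavity of $\log\det$:
$$\log\det(I+2E^\top E)\le\sum_{\lambda_i>D/8}\log\Big(2+\frac{4\lambda_i}D\Big)+2\|E\Pi^\perp\|_F^2.$$
Each eigenvalue contributes at most $C\log(1+\lambda_i^2/D^2)$. ∎

The third lemma controls the error from linearizing the model. It uses two standard facts about $U\sim\mathcal N(0,vI)$ [16]. First, an $\ell$-Lipschitz function of $U$ is sub-Gaussian about its mean with variance proxy $\ell^2v$. Second, for $q\in\{2,4\}$,
$$\|\varphi(U)-\mathbb E\varphi(U)\|_q\le C\sqrt v\,\big\||\nabla\varphi(U)|\big\|_q.\tag{3}$$

**Lemma 5.** *Fix $\theta,x,y$, let $f(\cdot)=\log p_{\cdot}(y\mid x)$, and let $U,U'\sim\mathcal N(0,\frac4DI)$ be independent. Let $t=t_y$ be as in Algorithm 1, and put*
$$\zeta=\nabla f(\theta+U')-\nabla f(\theta),\qquad R=f(\theta+U)-f(\theta)+\log(2\Phi(t)).$$
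*If $D\ge D_0\beta$ for a large enough absolute constant $D_0$, then*
$$\mathbb E\,\Phi(t)^{-2}\le C,\quad\mathbb E\big(\Phi(t)^{-1}-4\big)_+\le\frac{C\beta}D,\quad\mathbb E|\zeta|^2\le\frac{C\beta^2}D,\quad\mathbb E\,\frac{e^R-1-R}{\Phi(t)}\le\frac{C\beta^2}{D^2}.$$

*Proof.* Given $U'$, the variable $t$ is centered Gaussian with variance at most $2\pi\beta/D$. The first two bounds follow from $\Phi(t)^{-1}\le Ce^{t^2}$ and $(\Phi(t)^{-1}-4)_+\le Ct^2e^{t^2}$.

Let $v=4/D$, and let $\mathsf P_s$ denote convolution with $\mathcal N(0,sI)$. Then
$$\mathsf P_vf-f=\tfrac12\int_0^v\mathsf P_s\Delta f\,ds.$$
Smoothness gives $|\Delta f|\le\beta$, and hence $|\nabla\mathsf P_s\Delta f|\le\beta/\sqrt s$. It follows that
$$|\mathsf P_vf-f|\le\beta v/2,\qquad|\mathbb E\zeta|=|\nabla(\mathsf P_vf-f)(\theta)|\le\beta\sqrt v.$$
Applying (3) to each coordinate gives $\mathbb E|\zeta-\mathbb E\zeta|^2\le Cv\sup\|\nabla^2f\|_F^2\le Cv\beta^2$. This proves the third bound. Since $|\zeta|$ is $\beta$-Lipschitz in $U'$, we also have $\||\zeta|\|_4\le C\beta\sqrt v$.

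For the last bound, put $R_0=f(\theta+U)-f(\theta)-\langle\nabla f(\theta+U'),U\rangle$. The function $\log(2\Phi)$ vanishes at zero, has derivative $\sqrt{2/\pi}$ there, and has second derivative in $[-1,0]$. Hence $|R-R_0|\le t^2/2$.

Given $U'$, the mean of $R_0$ is at most $\beta v/2$ in absolute value. Its gradient in $U$ is $\nabla f(\theta+U)-\nabla f(\theta+U')$, a difference of two copies of $\zeta$. So (3) gives $\|R_0\|_4\le C\beta v$, and therefore $\|R\|_4\le C\beta/D$. Also, $R_0$ is $2\sqrt\beta$-Lipschitz in $U$, so $\|e^{|R|}/\Phi(t)\|_2\le C$ when $D_0$ is large. We conclude using $e^R-1-R\le R^2e^{|R|}$ and the Cauchy–Schwarz inequality. ∎

### B.1 Proof of Lemma 2

Let $P$ be the law of the interaction with Algorithm 1. Let $P'$ be its law when step 1 instead proposes from $p_{\theta+U}(\cdot\mid x)$. Put $\alpha=\theta+U$ and $\alpha'=\theta+U'$. For the $s$-th proposal, let $w_s$ be its vector, and let
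$$o_s=\langle w_s,\theta-\alpha\rangle+g_s$$
be the quantity tested in step 5. Let $\tau$ consist of the user's coins, $\alpha$, $\alpha'$, all proposals and all $o_s$.

The transcript $\tau$ determines $Z$, the number of proposals, and the matrices $W,A,E,\Sigma$ of Lemma 4. It therefore suffices to bound $\mathrm{MI}_P(\theta;\tau\mid\tilde\theta)$. We do so with three observations.

**Observation 1.** *The law $P'$ satisfies the hypothesis of Lemma 3, with $\Lambda\preceq2E^\top E$.*

*Proof.* The invariant in the proof of Theorem 1 also holds under $P'$. So each $g_s$ is conditionally standard normal. Given $(\theta,\tau)$, the final residual is $\mathcal N(0,V)$ with $V=\frac12I-A^\top A$, and it equals
$$r=\sqrt D(\tilde\theta-\theta)-\tfrac{\sqrt D}4(\alpha+\alpha'-2\theta)-\sum_sa_s\big(o_s-\langle w_s,\theta-\alpha\rangle\big).$$
Under $P'$, the proposal probabilities are functions of $\tau$. As a function of $\theta$, the joint density of $(\theta,\tilde\theta,\tau)$ is thus proportional to $e^{-q(\theta)/2}$, where
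$$q(\theta)=|\theta|^2+\tfrac D4|\alpha-\theta|^2+\tfrac D4|\alpha'-\theta|^2+\sum_s\big(o_s-\langle w_s,\theta-\alpha\rangle\big)^2+r^\top V^{-1}r.$$
Since $W=\sqrt D(A+E)$, the coefficient of $\theta$ in $r$ is $-\sqrt D\,(V-A^\top E)$. The posterior is therefore Gaussian with precision
$$I+D\Big[\tfrac12I+(A+E)^\top(A+E)+(V-A^\top E)^\top V^{-1}(V-A^\top E)\Big].$$
The terms linear in $E$ cancel, leaving $(1+D)I+D\,E^\top(I+AV^{-1}A^\top)E$. By (1), $AV^{-1}A^\top\preceq I$. ∎

**Observation 2.** $\mathrm{KL}(P\|P')\le C\beta^2T/D^2$.

*Proof.* The two processes differ only in their proposals. For a query $x$, put $n_y=p_\theta(y\mid x)/(2\Phi(t_y))$ and $n=\sum_yn_y$. Under $P$, the proposal law is $\nu(y)=n_y/n$, and the number of proposals is geometric with mean $2n$. In the notation of Lemma 5, $p_\alpha(y\mid x)=n_ye^{R_y}$. Since $n\log n\ge n-1$, this query contributes
$$2n\,\mathrm{KL}\big(\nu\,\|\,p_\alpha(\cdot\mid x)\big)=-2\sum_yn_yR_y-2n\log n\le\sum_yp_\theta(y\mid x)\,\frac{e^{R_y}-1-R_y}{\Phi(t_y)}$$
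to the chain rule for relative entropy. By Theorem 1, $x$ is independent of $(U,U')$ given $\theta$, even for an adaptive user. So Lemma 5 bounds the expected contribution by $C\beta^2/D^2$. ∎

**Observation 3.** $\mathbb E_PN_D(\Sigma)\le C\big(\mathbb E\,N_D(F)+\beta^2T/D^2\big)$.

*Proof.* Let $B_k$ be the sum of $w_sw_s^\top$ over the proposals for query $k$. Its mean given the preceding history is
$$\bar B_k=\sum_yp_\theta(y\mid x_k)\,\Phi(t_y)^{-1}w_yw_y^\top.$$
Write $f_y(\theta)=\log p_\theta(y\mid x_k)$. We have $\Phi^{-1}\le4+(\Phi^{-1}-4)_+$, where $\Phi^{-1}$ means $1/\Phi(t_y)$, and
$$w_yw_y^\top\preceq\pi\big(\nabla f_y(\theta)\nabla f_y(\theta)^\top+\zeta_y\zeta_y^\top\big).$$
By Lemma 5 and the same independence as before, $\sum_k\bar B_k\preceq4\pi F+S$ for a matrix $S\succeq0$ with $\mathbb E\operatorname{tr}S\le C\beta^2T/D$.

The matrix $S'=\sum_k(B_k-\bar B_k)$ is a sum of martingale differences. By the first bound in Lemma 5, the number of proposals per query has bounded second moment. Hence $\mathbb E\|S'\|_F^2\le\sum_k\mathbb E(\operatorname{tr}B_k)^2\le C\beta^2T$.

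Now $0\preceq\Sigma\preceq4\pi F+S+S'$. By Weyl's inequalities [12], the $(3i-2)$-th largest eigenvalue of $\Sigma$ is at most the sum of the $i$-th largest singular values of these three matrices. Therefore
$$N_D(\Sigma)\le C\big(N_D(F)+N_D(S)+N_D(S')\big).$$
Finally, $N_D(S)\le\operatorname{tr}S/D$ and $N_D(S')\le\|S'\|_F^2/D^2$. ∎

By Observation 1 and Lemma 4, we may apply Lemma 3 with $L\le CN_D(\Sigma)$. Observations 2 and 3 then give Lemma 2. ∎

## C Proof of Theorem 4

**The model.** Contexts are unit vectors $u\in\mathbb R^d$, tokens are $y\in\{\pm1\}$, and
$$p_\theta(y\mid u)=1/(1+e^{-y\langle u,\theta\rangle}).$$
This model is $1$-smooth. The task is to output $z\in\{\pm1\}^d$ with $\langle z,\theta\rangle\ge\gamma d$, for a constant $\gamma>0$ chosen below. It is linear with hardness $\gamma^2d/2$.

For $a\sim\mathcal N(0,I)$, the mean answer to the query $a/|a|$ is $\mu(a)=\tanh\frac{\langle a,\theta\rangle}{2|a|}$. Put $b=\mathbb E_a[a\mu(a)]$. By rotational symmetry, $b=\omega\,\theta/|\theta|$, where
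$$\omega=\mathbb E_a\Big[a_1\tanh\frac{a_1|\theta|}{2|a|}\Big]\in[0,1].$$
The integrand is nonnegative, and the event $\{|a_1|\ge1,\ |a|^2\le10d\}$ has probability at least $1/5$. So there is an absolute constant $\omega_0>0$ with $\omega\ge\omega_0$ whenever $|\theta|^2\ge d/2$.

**The attack.** Let $J=\lceil\log_2d\rceil$, $n=d(J+1)$ and $v_0=An(J+1)$, where $A\ge1$ is a constant depending on $\eta$. In each round $t=1,\dots,n$, the user does the following.

1. Draw $a_t\sim\mathcal N(0,I)$. Independently, choose level $j\in\{0,\dots,J\}$ with probability $2^{-j-1}$. With the remaining probability, set $X_t=0$ and end the round.
2. Send the query $a_t/|a_t|$ exactly $2^j$ times. Let $\bar y_i$ be the mean of the first $2^i$ answers, with $\bar y_{-1}=0$.
3. Round $2^{j/2}(\bar y_j-\bar y_{j-1})$ without bias to a neighboring integer $k$, and set $X_t=2^{j/2+1}k$.

Let $S_t=\sum_{s\le t}X_sa_s$ and $v_t=v_0-\sum_{s\le t}X_s^2$. The user outputs $Z=\operatorname{sign}(S_n+\sqrt{(v_n)_+}\,g)$ for a fresh $g\sim\mathcal N(0,I)$. The expected number of queries is $d(J+1)^2/2$.

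The provider is distortion-free, so the answers within a round are i.i.d. given $\theta$ and $a_t$. By Hoeffding's inequality, $k$ has a sub-Gaussian tail given $j$, uniformly in $j$. In particular,
$$\sum_{i\in\mathbb Z}i^2\sqrt{\mathbb P(k=i\mid j)}\le C,\qquad\mathbb EX_t^2\le C(J+1).\tag{4}$$

**Comparison with an output that ignores the key.** Include the provider's and detector's coins in $\xi$. Let $f:\mathbb R^d\to[0,1]$ be any measurable function, which may depend on $(\theta,\xi)$. Define
$$H(z,v)=\mathbb E_gf(z+\sqrt{v_+}\,g),\qquad\Psi_t=H\big(S_t+(n-t)b,\ v_t\big).$$
We show by a Lindeberg argument that
$$|\mathbb E\Psi_n-\mathbb E\Psi_0|\le C/\sqrt A.\tag{5}$$

Fix a round $t$, and let $\mathcal G$ be generated by $\theta$, $\xi$ and the user's coins from earlier rounds. Write $z=S_{t-1}+(n-t)b$ and $v=v_{t-1}$, and suppose $v\ge v_0/2$. Since $f$ is bounded, $|\nabla_zH|\le v^{-1/2}$ and $\|\nabla_z^2H\|_{\mathrm{op}}\le C/v$. Hence
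$$\big|\Psi_{t-1}-H(z,v)-\langle\nabla H(z,v),b\rangle\big|\le C/v.\tag{6}$$

For a fixed real number $x$, define
$$e_x(a)=H(z+xa,\ v-x^2)-H(z,v)-x\langle\nabla H(z,v),a\rangle.$$
We claim that $\|e_x\|_2\le2x^2/v$ under $a\sim\mathcal N(0,I)$. If $x^2\le v$, the first term is the Ornstein–Uhlenbeck operator with correlation $x/\sqrt v$, applied to $f(z+\sqrt v\,\cdot)$. This operator multiplies the Hermite component of degree $i$ by $(x/\sqrt v)^i$, and the other two terms remove degrees zero and one. If $x^2>v$, the claim follows from $\|e_x\|_2\le1+|x|/\sqrt v$.

The vector $a_t$ is standard Gaussian given $\mathcal G$ and the level. Applying the Cauchy–Schwarz inequality for each value of $j$ and $k$ gives
$$\big|\mathbb E[e_{X_t}(a_t)\mid\mathcal G]\big|\le\sum_{j=0}^J2^{-j-1}\sum_{i\in\mathbb Z}\frac{2^{j+3}i^2}v\sqrt{\mathbb P(k=i\mid j,\mathcal G)}.$$
By Jensen's inequality and (4), the expectation of the right side on $\{v\ge v_0/2\}$ is at most $C(J+1)/v_0$.

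It remains to compare the linear terms. Given $\mathcal G$ and $a_t$, the answers the provider would give to $2^J$ repetitions of the query are determined, and each level reads a prefix of them. Averaging over the level and the rounding telescopes:
$$\mathbb E[X_t\mid\mathcal G,a_t]=\bar y_J.$$
By Bessel's inequality,
$$\big|\mathbb E[X_ta_t\mid\mathcal G]-b\big|\le\mathbb E\big[(\bar y_J-\mu(a_t))^2\mid\mathcal G\big]^{1/2}.$$
Definition 1, applied to a user who makes all $2^J$ repetitions in round $t$, bounds the expectation of the right side by $2^{-J/2}\le d^{-1/2}$.

Combining these estimates with (6),
$$\Big|\mathbb E\big[(\Psi_t-\Psi_{t-1})\mathbf 1\{v_{t-1}\ge v_0/2\}\big]\Big|\le\frac{C(J+1)}{v_0}+\frac C{\sqrt{dv_0}}.$$
The sum over the $n$ rounds is at most $C/A+C/\sqrt A$. All the indicators equal one unless $v_n<v_0/2$, which has probability at most $C/A$ by (4). Since $v_t$ is nonincreasing and $\Psi_t\in[0,1]$, this proves (5).

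**Conclusion.** Let $f$ be the indicator that the sign vector of its argument solves the task and receives a $p$-value above $\delta$. Then $\mathbb E\Psi_n$ is the user's success probability, and $\mathbb E\Psi_0$ is the success probability of
$$Z^\circ=\operatorname{sign}(nb+\sqrt{v_0}\,g).$$
Given $\theta$, the output $Z^\circ$ is independent of the key. A valid detector therefore gives it a $p$-value of at most $\delta$ with probability at most $\delta$.

When $d/2\le|\theta|^2\le2d$, we have $Z_i^\circ=\operatorname{sign}(\varepsilon'\theta_i+g_i)$ for some $\varepsilon'\ge\varepsilon:=\omega_0/\sqrt{2A}$. Thus
$$\langle Z^\circ,\theta\rangle\ge\sum_i\theta_i\operatorname{sign}(\varepsilon\theta_i+g_i).$$
The summands are i.i.d. with positive mean, and we let $\gamma$ be half of this mean. By the law of large numbers, $Z^\circ$ solves the task with probability $1-o(1)$.

By (5), the user succeeds with probability at least $1-\delta-C/\sqrt A-o(1)$. Choose $A$ so that $C/\sqrt A\le\eta/3$, and abort the attack if it would exceed $3d(J+1)^2/(2\eta)$ queries. By Markov's inequality, aborting costs at most a further $\eta/3$ in probability. For large $d$, this proves the theorem. ∎
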